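\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\FG}{\mathbb{G}}
\newcommand{\fF}{\mathscr{F}}
\newcommand{\fG}{\mathscr{G}}
\newcommand{\fH}{\mathscr{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Yo}{Y^{\bar{\mathbf 0}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sinc}{sinc}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Strict overlap does not ensure causal identification for continuous-time stochastic processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

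\begin{document}
\maketitle

\begin{abstract}
\noindent Causal inference about a treatment trajectory relies on positivity: the observed past must leave the treatment sufficiently random. In continuous time, Sun and Crawford derived moment conditions for causal effects from a weak form of positivity and an unconfoundedness assumption, no information drift. We show that point identification can fail even under a very strong form of positivity. For every $\eps>0$, we construct a study in which the treatment is a Brownian motion and, at every time, the law of its entire future given the entire observed past has density between $e^{-\eps}$ and $e^{\eps}$ with respect to Wiener measure. The outcome is measured at the end of the study. The same data arise from no effect and from a unit effect of cumulative dose, with no information drift in either case. If the covariate changes only at finitely many fixed visits, the effect is identified. But when the number of visits is unrestricted, no estimator is uniformly consistent, even if the joint law of treatment and covariate is known. We also prove two positive results for the same model. Under any finite overlap bound the identified set is discrete, and it is a single point if the inverse probability weight has mean one on some time interval.
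\end{abstract}

\section{Introduction}

Infusion rates, pollutant concentrations and many other exposures vary continuously, in response to covariates that they may also influence. With finitely many treatment decisions, such feedback is well understood. Consistency, sequential exchangeability and positivity identify causal effects \citep{robins1986,gill2001}. Positivity is attractive because it concerns one decision at a time, and only the law of treatment given the observed past. Its uniform version is known as \emph{strict overlap} \citep[e.g.][]{damour2021}.

A basic question is whether a condition of this kind suffices in continuous time. \citet{sun2022} model the treatment as a special semimartingale. Their exchangeability assumption, \emph{no information drift}, says that revealing the untreated outcome does not change the decomposition of the treatment. Their positivity assumption says that its martingale part is not zero. They obtain moment conditions that hold at the true effect, and they allow that these may identify it only partially. One might expect a stronger positivity assumption to turn their theorem into point identification.

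Other work obtains point identification from conditions on the law under intervention. \citet{ying2022,ying2024} develops g-formulas for general trajectories, with positivity expressed as absolute continuity of path laws. For marked point processes, \citet{ryalen2026} and \citet{ohlendorff2026} supplement positivity with \emph{likelihood ratio regularity}: the inverse probability weight must have mean one. The latter authors note that this need not follow from the other assumptions. The failure of a weighting formula, however, does not show that a one-parameter structural model is unidentified.

In this paper, we bound the conditional density of the \emph{whole future} of the treatment, at every time and for almost every history. We work with a constant effect of cumulative dose on an end-of-study outcome. Theorem~\ref{thm:main} shows that this effect can be unidentified however close the bounds are to one. The obstruction is equality of the observed data, so no choice of moment conditions avoids it. Theorem~\ref{thm:minimax} gives a minimax lower bound for studies with finitely many fixed visits. Theorem~\ref{thm:positive} shows that strict overlap does give local identification in this model, and that likelihood ratio regularity on one interval then gives point identification.

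The closest probabilistic constructions are the dynamic bridges of insider trading \citep{follmer1999,campi2011}. In \citet{campi2011}, a process is a martingale in its own filtration and yet ends at the terminal value of a signal that is independent of its driving noise. Our treatment has a similar property. The difficulty here is to achieve it while the observer knows uniformly almost nothing about the future. Among statistical lower bounds, those of \citet{robins1997} rely on an unknown propensity score. Those of \citet{jajoo2026} and \citet{luo2026} show that evaluating a policy in a partially observed system can be exponentially hard in the horizon despite bounded coverage constants. In Theorem~\ref{thm:minimax}, the assignment mechanism is known, the effect has one parameter, and the overlap bound is arbitrarily tight and covers all future decisions jointly.

\subsection{Setting and notation}

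The study period is $[0,1]$. We observe a continuous real treatment process $W$ with $W_0=0$, a c\`adl\`ag covariate process $Z$, and a real outcome $Y$ at time $1$. In the framework of \citet{sun2022}, the outcome process is $Y\mathbf 1\{t=1\}$. The potential outcome under a plan $\bar w$ is $Y^{\bar w}$, and the cumulative dose is
\[ D=\int_0^1W_t\dd t=\int_0^1(1-t)\dd W_t . \]
The observable filtration is $\FF=(\fF_t)$. The counterfactual filtration $\FG$ is generated by $\fF_t\vee\sigma(\Yo)$. Both are augmented in the usual way. We write the $\FF$-canonical decomposition as $W=M^W+A^W$, where $M^W$ is the local martingale part. The letter $C$ denotes an absolute constant, which may change from line to line.

\subsection{Informal motivation}

The moment conditions of Sun and Crawford use the treatment noise $M^W$ as an instrument for $D$. We will make this instrument irrelevant. Every shock to the treatment will be undone on average by later treatment, so that the forecast of $D$ moves only when the covariate does.

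Strict overlap seems to prevent this. The covariate can shift the forecast of a treatment increment by only $O(\eps)$ standard deviations. Shifts on many time scales can add up, but each scale uses part of the overlap budget.

We therefore let a new, longer time scale act only on a rare event. Run a given design $m$ times. From each run extract a fair sign that is independent of the treatment but correlated with the revisions of the forecast. If all $m$ signs agree, shift the next $m$ time units of treatment in their direction, by an amount of order $\eps\sqrt m$. This happens with probability $p=2^{1-m}$. Making room for the shift reduces the variance explained by the covariate by $O(mp)$. But the shift is correlated with each of the $m$ runs, which increases that variance by order $m^{3/2}p$. For large $m$ the gain exceeds the loss. It follows that the covariate can explain nearly all the variance.

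The small remainder is then cancelled exactly. An additional covariate reading passes it on to a later period, and a more accurate design takes over whenever it grows too large.

\subsection{More setting and notation}

A \emph{protocol} generates $W$ on $[0,1]$, together with a sequence of signs, one step at a time. Step $j$ is either a \emph{reading}, which takes no time and produces a sign $Z'_j\in\{-1,1\}$, or a \emph{dose}, which extends $W$ from time $T_{j-1}$ to a time $T_j>T_{j-1}$. Let $\fH_j$ be the history after $j$ steps. The type of step $j$ is $\fH_{j-1}$-measurable, and given $\fH_{j-1}$, the time $T_j$ is a stopping time of the path. Either the protocol ends at time $1$ after finitely many steps, or $T_j\uparrow1$. We always require the two values of a reading to have conditional probabilities in $[1/4,3/4]$.

A protocol has \emph{level at most $\eps$} if, for every $j$, the law of the remaining increments of $W$ given $\fH_j$ has density in $[e^{-\eps},e^{\eps}]$ with respect to Wiener measure.

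For a square-integrable function $f$ of the full history, define
\[ d_jf=\E[f\mid\fH_j]-\E[f\mid\fH_{j-1}],\qquad
\Pi_Zf=\sum_{j\text{ a reading}}d_jf,\qquad \Pi_Wf=\sum_{j\text{ a dose}}d_jf . \]
The maps $\Pi_Z$ and $\Pi_W$ are orthogonal projections with orthogonal ranges, and $f=\E f+\Pi_Zf+\Pi_Wf$. We call $f$ a \emph{reading sum} if $f=\Pi_Zf$, and then write $[f]=\sum_j(d_jf)^2$.

A \emph{design} is a protocol in which $W$ is a standard Brownian motion, the number of steps is bounded, and the type and duration of each step are functions of the earlier readings. Its \emph{size} is the maximal number of steps, and its \emph{residual} is $\rho=\E(\Pi_WW_1)^2=1-\E(\Pi_ZW_1)^2$.

Brownian scaling turns a design into a \emph{block} of any length. Suppose that blocks are run in succession, each chosen from the earlier history and then drawn afresh. Each piece of path is Brownian given the preceding history. Hence the whole path is Brownian, and the level is at most the largest level of a block. In particular, the concatenation $\cD_n$ of $n$ copies of a design $\cD$, each of length $1/n$, has the level and residual of $\cD$.

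\section{Examples}

We now describe the treatments, covariates and outcomes used in the theorems. Proofs of all propositions are in Appendix~A.

\subsection{Example 1: Finitely many fixed visits}

The readings of a design occur within a finite deterministic set of times. They can account for almost all the variance of $W_1$.

\begin{prop}\label{prop:approx}
For all $\eps,\rho>0$, there is a design with level at most $\eps$ and residual at most $\rho$.
\end{prop}

To obtain a semimartingale in Example 2, we also need to control the number of steps.

\begin{prop}\label{prop:size}
For every $\eps>0$ there is $C_\eps<\infty$ such that, for $0<\rho\le1/2$, the design in Proposition~\ref{prop:approx} can be chosen with size at most $\exp\{C_\eps\log^2(1/\rho)\}$.
\end{prop}

\subsection{Example 2: Visits that depend on the history}

\begin{prop}\label{prop:exact}
There is an absolute constant $C_*\ge1$ such that, for every $\eps>0$, some protocol of level at most $\eps$ has the following properties.
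\begin{enumerate}
\item[(i)] $W$ is a standard Brownian motion, and $W_1$ is a reading sum with $[W_1]\le C_*$ almost surely.
\item[(ii)] The protocol consists of stages $r=1,2,\dots$, and stage $r$ covers $[1-2^{1-r},1-2^{-r}]$. Almost surely, the number $N_r$ of steps in stage $r$ is finite for every $r$, and $\log N_r=O(\log^2r)$ as $r\to\infty$.
\end{enumerate}
\end{prop}

\subsection{Cumulative dose and outcomes}

A change of clock replaces the endpoint by the cumulative dose. Rename the Brownian path of either example $X$, and put
\begin{equation}\label{eq:clock}
v(t)=1-(1-t)^3,\qquad W_t=\int_0^t\frac{\mathrm dX_{v(s)}}{\sqrt3\,(1-s)} .
\end{equation}
Then $W$ is a standard Brownian motion and $D=X_1/\sqrt3$. The transformation is invertible, and it maps past increments to past increments and future increments to future increments. It therefore preserves the level and the two projections. In Example 2, stage $r$ now lasts at most $2^{(1-r)/3}$.

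Call a variable $U$ \emph{exchangeable} for a protocol if, whenever step $j$ is a dose, $U$ is conditionally independent of that step given $\fH_{j-1}$. This is ordinary sequential exchangeability.

\begin{prop}\label{prop:outcome}
There is a law $\mu$ with mean zero and finite variance that has the following property. Let $S$ be a reading sum in any protocol, with $[S]\le C_*$. On an extension of the probability space there is a variable $U$ such that $U$ and $U+S$ are each exchangeable and each have law $\mu$. Moreover, the conditional density $q$ of $U$ given the full history satisfies $\|q(\cdot+x)-q\|_1\le|x|$ for all $x$.
\end{prop}

\section{Definition of identification}

The statistical model consists of the data generating processes (DGPs) that satisfy the assumptions in Section~\ref{sec:assum}. Each has a scalar causal parameter $\gamma$.

\begin{defn}
The \emph{identified set} $\Gamma$ of an observed law is the set of values of $\gamma$ among the DGPs in the model that produce this law of $(W,Z,Y)$. The effect is \emph{point identified} if $\Gamma$ is a singleton.
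\end{defn}

Every identification strategy in the sense of \citet{sun2022} that depends on the observed law vanishes on all of $\Gamma$. Thus a lower bound on $\Gamma$ applies to all such strategies at once.

\section{Identification assumptions}\label{sec:assum}

\subsection{The assumptions of Sun and Crawford}

We specialize their assumptions to a constant effect of cumulative dose.

\begin{assum}[Setting]\label{as:setting}
$W$ is a continuous $\FF$-special semimartingale with $W_0=0$, $Z$ is c\`adl\`ag, and $Y$ is observed at time $1$.
\end{assum}

\begin{assum}[No Information Drift (NID)]\label{as:nid}
$M^W$ is also a $\FG$-local martingale.
\end{assum}

\begin{assum}[Consistency and Causal Structural Model]\label{as:csm}
$Y^{\bar w}=\Yo+\gamma\int_0^1w_t\dd t$ for every c\`adl\`ag plan $\bar w$, and $Y=\Yo+\gamma D$.
\end{assum}

Their requirements on potential covariates are met by taking $Z^{\bar w}=Z$. Let $\FG^\gamma$ be the enlargement of $\FF$ by $Y-\gamma D$. By Assumptions~\ref{as:nid} and~\ref{as:csm}, $\gamma\in\Gamma$ if and only if $M^W$ is a $\FG^\gamma$-local martingale.

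\subsection{Strict Overlap (SO)}

Their positivity assumption CTP-A requires only that $M^W\not\equiv0$. We replace it by the following.

\begin{assum}[Strict Overlap, SO($\eps$)]\label{as:so}
For every $t<1$, almost surely, the conditional law of $(W_u-W_t)_{t\le u\le1}$ given $\fF_t$ has density in $[e^{-\eps},e^{\eps}]$ with respect to Wiener measure.
\end{assum}

Under SO($\eps$), $W$ has quadratic variation $t$. Hence $M^W$ is a standard Brownian motion and CTP-A holds. The case $\eps=0$ is a completely randomized treatment. For small $\eps$, no observed history changes the probability of any event about the future increments, however rare, by more than a small percentage.

Next, we verify the assumptions for protocols. Define the covariate by
\[ Z_t=\sum_{j\text{ a reading},\ T_j\le t}3^{-j}Z'_j . \]
It is bounded and c\`adl\`ag, and for $t<1$ it determines the readings made by time $t$.

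\begin{prop}\label{prop:embed}
Consider a protocol of level at most $\eps/2$. Suppose that the duration of each dose $j$ has an $\fH_{j-1}$-measurable upper bound $\ell_j$, and that $\sum_{j\text{ a dose}}\sqrt{\ell_j}<\infty$ almost surely. If $\Yo$ is exchangeable and the outcomes are defined by Assumption~\ref{as:csm}, then Assumptions~\ref{as:setting}--\ref{as:so} hold.
\end{prop}

\section{Identification results}

\subsection{Failure of point identification}

\begin{thm}[Main]\label{thm:main}
For every $\eps>0$, there are two DGPs that satisfy Assumptions~\ref{as:setting}--\ref{as:so} and have the same observed data $(W,Z,Y)$, one with $\gamma=0$ and one with $\gamma=1$. In both:
\begin{enumerate}
\item[(a)] $W$ is a standard Brownian motion in its own filtration, and $\Yo$ has law $\mu$;
\item[(b)] $Z$ is bounded and, on every $[0,t]$ with $t<1$, is a step function with finitely many jumps;
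\item[(c)] $\E[D\int_0^1H_t\dd M^W_t]=0$ for every $\FF$-predictable $H$ with $\E\int_0^1H_t^2\dd t<\infty$.
\end{enumerate}
\end{thm}

\begin{remark}
Under the plan $w\equiv1$, the counterfactual mean is $0$ in one DGP and $1$ in the other. Neither this gap nor the law $\mu$ depends on $\eps$. Thus the ambiguity does not shrink as $\eps\downarrow0$, although at $\eps=0$ the effect is a regression coefficient.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the protocol of Proposition~\ref{prop:exact} at level $\eps/2$, and change the clock by \eqref{eq:clock}. Then $D$ is a reading sum with $[D]\le C_*/3$. Apply Proposition~\ref{prop:outcome} with $S=D$, and set $Y=U+D$. In the first DGP take $\gamma=0$ and $\Yo=U+D$. In the second take $\gamma=1$ and $\Yo=U$. Both choices of $\Yo$ are exchangeable and have law $\mu$.

Since $\sum_rN_r2^{(1-r)/6}<\infty$ almost surely, Proposition~\ref{prop:embed} gives Assumptions~\ref{as:setting}--\ref{as:so}. Properties (a) and (b) hold by construction.

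For (c), let $I_j$ be the part of the stochastic integral accumulated during step $j$. It vanishes at readings, is $\fH_j$-measurable, and has mean zero given $\fH_{j-1}$. Hence $\E[DI_j]=\E[(d_jD)I_j]=0$, because $d_jD$ vanishes at doses. Summing over $j$ in $L^2$ proves (c).
\end{proof}

\subsection{A minimax lower bound with fixed visits}

Let $\mathcal M_\eps$ be the class of DGPs satisfying Assumptions~\ref{as:setting}--\ref{as:so} in which $\gamma\in\{0,1\}$, $\Yo\sim\mu$, $W$ is a standard Brownian motion, and $Z$ is constant between the points of a finite deterministic set. This set may depend on the DGP, and its size is unrestricted.

\begin{thm}[Lower bound]\label{thm:minimax}
Let $\eps>0$. The effect is point identified for every DGP in $\mathcal M_\eps$. Nevertheless, for every sample size $N$,
\[ \inf_{\hat\gamma}\ \sup_{\mathcal M_\eps}\ \Prob\bigl(|\hat\gamma-\gamma|\ge1/2\bigr)\ \ge\ 1/2 , \]
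where $\hat\gamma$ may use $N$ independent copies of $(W,Z,Y)$ and the true law of $(W,Z)$.
\end{thm}

In the worst case, then, no procedure chooses between the two effects better than a coin toss. The proof is in Appendix~A.

\subsection{What strict overlap does identify}

\begin{thm}[Local identification and weighting]\label{thm:positive}
Suppose that Assumptions~\ref{as:setting}--\ref{as:so} hold for some $\eps<\infty$.
\begin{enumerate}
\item[(i)] The identified set $\Gamma$ has no finite accumulation point.
\item[(ii)] Suppose that on some deterministic interval $[s,t]$, $0\le s<t<1$, we have $\mathrm dA^W_u=a_u\dd u$ with $\int_s^ta_u^2\dd u<\infty$ almost surely, and that
\[ \Lambda=\exp\Bigl\{-\int_s^ta_u\dd M^W_u-\frac12\int_s^ta_u^2\dd u\Bigr\} \]
has mean one. Then the effect is point identified.
\end{enumerate}
\end{thm}

\begin{remark}
By (i), the two effects in Theorem~\ref{thm:main} cannot be enlarged to an interval. In (ii), $\Lambda$ is the inverse probability weight for randomizing treatment on $[s,t]$. In our example this weight is well defined and positive on every such interval, by the proof of Proposition~\ref{prop:embed}. By (ii), its mean is always less than one.
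\end{remark}

Intuitively, an accumulation of compatible effects would make $M^W$ irrelevant to every exponential moment of $D$. Strict overlap makes those moments highly sensitive to the current treatment, and a drift of finite variation cannot cancel this sensitivity. The proof is in Appendix~A.

\section{Discussion}

The moment conditions of Sun and Crawford cannot be upgraded to point identification by a bound on the law of future treatment given the past, of the form SO($\eps$), for any $\eps>0$. Such a bound averages over future covariates. An intervention also changes the covariate histories that the assignment rule will meet. Conditions such as likelihood ratio regularity address this second issue, and our results show that tightening overlap is no substitute for them.

The examples are worst cases. They use many time scales, and we give no explicit bound on how the number of visits grows as $\eps\downarrow0$. All three theorems concern an end-of-study outcome, and intermediate outcome measurements can carry further information.

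Two questions remain. (1) What is the minimax risk in Theorem~\ref{thm:minimax} when the number of visits is bounded? (2) Can the identified set under strict overlap contain more than two points?

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:approx}}

\begin{lem}\label{lem:sign}
Let $\cD$ be a design of level at most $\eps$ with $\E(\Pi_ZW_1)^2=\lambda$. There is a design of level at most $\eps$, with the same $\lambda$, whose last step is a reading $\xi$ that is a fair sign independent of $W$ and satisfies
\[ \E[\xi\,\Pi_ZW_1]\ge\sqrt{\lambda(1-\lambda)}/12 . \]
\end{lem}

\begin{proof}
Write $S$ and $S_n$ for $\Pi_ZW_1$ in $\cD$ and $\cD_n$, and let $F(W)=\E_{\cD}[S\mid W]$. The variable $S-\lambda W_1$ is uncorrelated with $W_1$ and has variance $\sigma^2=\lambda(1-\lambda)$. By the bivariate Donsker theorem, under $\cD_n$ the pair $(W,S_n-\lambda W_1)$ converges in law to $(W,\sigma\mathcal N)$, where $\mathcal N$ is standard normal and independent of $W$. Therefore
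\begin{equation}\label{eq:spread}
\liminf_n\E_{\cD_n}|S_n-F(W)|\ \ge\ \E|\lambda W_1+\sigma\mathcal N-F(W)|\ \ge\ \sigma\sqrt{2/\pi}.
\end{equation}
The first inequality follows from weak convergence when $F$ is bounded and continuous. It extends to our $F$ by $L^1$ approximation, since the law of $W$ does not depend on $n$.

Start a new design with a fair reading that selects $\cD$ or $\cD_n$. This reading is independent of $W$, so the level bound and $\lambda$ are unchanged. Let $S^*=\Pi_ZW_1$ and $\bar F(W)=\E[S^*\mid W]$ in this design. By Jensen's inequality and the triangle inequality,
\[ \E|S^*-\bar F|\ \ge\ \tfrac12\E|F-\bar F|+\tfrac12\E_{\cD_n}|S_n-\bar F|\ \ge\ \tfrac12\E_{\cD_n}|S_n-F| . \]
Put $\eta=\sgn(S^*-\bar F)$, and append a reading $\xi$ whose mean given the history is $(\eta-\E[\eta\mid W])/4$. Its conditional probabilities lie in $[1/4,3/4]$. Since $\E[\xi\mid W]=0$, it is fair and independent of $W$. It does not change $\Pi_ZW_1$, because $W_1$ is already known. Finally,
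$\E[\xi S^*]=\frac14\E|S^*-\bar F|$.
By \eqref{eq:spread}, this is at least $\sigma/12$ for large $n$.
\end{proof}

Let $\lambda(\eps)$ be the supremum of $\E(\Pi_ZW_1)^2$ over designs of level at most $\eps$. It is nondecreasing. It is positive for $\eps>0$: use one initial reading whose mean given $W$ is a small multiple of $\sgn W_1$. We must show that $\lambda(\eps)=1$ for all $\eps>0$.

Suppose that $\lambda(\eps_0)<1$ for some $\eps_0\in(0,1)$. A monotone function is differentiable almost everywhere, so there are $\eps\in(0,\eps_0)$ and $L<\infty$ with $\lambda(\eps-u)\ge\lambda(\eps)-Lu$ for $0\le u\le\eps/2$. For these $u$, the value $\lambda(\eps-u)$ stays in a compact subset of $(0,1)$. Lemma~\ref{lem:sign} therefore gives $\kappa>0$ with the following property. For all small $\iota>0$ and all $u\in[0,\eps/2]$, there is a design $\cD(u)$ of level at most $\eps-u$, ending in a fair sign $\xi$ independent of $W$, such that
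\begin{equation}\label{eq:family}
\E(\Pi_ZW_1)^2\ge\lambda(\eps)-Lu-\iota,\qquad \E[\xi\,\Pi_ZW_1]\ge\kappa .
\end{equation}

(1) \emph{A design on $[0,2m]$.} Let $m\ge2$. We run $m$ blocks of unit length, with final signs $\xi_1,\dots,\xi_m$, and then one block of length $m$. Put $p=2^{1-m}$, $G_0=0$, and
\[ G_b=\xi_1\,2^{b-m}\,\mathbf 1\{\xi_1=\dots=\xi_b\},\qquad 1\le b\le m. \]
Then $G_b-G_{b-1}=\beta_b\xi_b$, where
\[ \beta_1=p,\qquad \beta_b=2^{b-1-m}\,\mathbf 1\{\xi_1=\dots=\xi_{b-1}\}\quad(b\ge2). \]
The coefficient $\beta_b$ is known before block $b$, and $|G_b|\le2\beta_b\le1$. In block $b$ we use $\cD(\eps\beta_b)$. Whatever the earlier history, this block has a Brownian path and an independent fair sign. Consequently $\E\beta_b=p$ for every $b$.

Let $\zeta$ be the increment of $W$ over the last block. If $G_m=0$, that block is a copy of $\cD(0)$. Otherwise it is a single dose, whose path has density $1+(\eps/4)G_m\sgn\zeta$ with respect to Wiener measure.

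(2) \emph{Its level.} Given the history at the end of block $b\le m$, the remaining path has density $1+(\eps/4)G_b\sgn\zeta$. The case $b=0$ shows that $W$ is Brownian.

At a step within block $b$, the density of the remaining path is a product of two factors. The first is the density of the rest of that block, and its logarithm is at most $\eps-\eps\beta_b$ in absolute value. The second is $1+(\eps/4)\tilde G\sgn\zeta$, where $\tilde G$ is a conditional mean of $G_b$. Since $|\tilde G|\le2\beta_b$ and $|\log(1+x)|\le2|x|$ for $|x|\le1/2$, its logarithm is at most $\eps\beta_b$ in absolute value. The last block also has level at most $\eps$. Thus the whole design does.

(3) \emph{The variance explained by readings.} Put $c=(\eps/4)\sqrt{2m/\pi}$. At the end of block $b$, the conditional mean of $W_{2m}$ is $W_b+cG_b$. Its increment over that block is $W_b-W_{b-1}+c\beta_b\xi_b$. Write $S_b=\Pi_Z(W_b-W_{b-1})$. Conditionally on the earlier blocks, \eqref{eq:family} gives
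\[ \E(S_b+c\beta_b\Pi_Z\xi_b)^2\ \ge\ \E S_b^2+2c\beta_b\E[\xi_bS_b]\ \ge\ \lambda(\eps)-\iota+\beta_b(2c\kappa-L\eps). \]
The last block contributes at least $m(1-p)(\lambda(\eps)-\iota)$. Contributions from different blocks are orthogonal, so
\[ \frac{\E(\Pi_ZW_{2m})^2}{2m}\ \ge\ \lambda(\eps)-\iota+\frac p2\,(2c\kappa-L\eps-1). \]
Choose $m$ so that $2c\kappa\ge L\eps+2$, and then choose $\iota<p/2$. After rescaling to $[0,1]$, this contradicts the definition of $\lambda(\eps)$. \qed

\subsection{Two auxiliary constructions}

The first construction shifts the mean of the treatment by a Doob transform. For $|\tau|\le1/2$, let $\nu_\tau$ have density $1+\tau\sin w_1$ with respect to Wiener measure on $[0,1]$. Note that $\nu_\tau$ is affine in $\tau$. Put
\[ h(t,x)=1+\tau e^{-(1-t)/2}\sin x,\qquad b=\partial_x\log h,\qquad f(t,x)=x+(1-t)b(t,x),\qquad g=\partial_xf . \]
The functions $b,f,g$ are Lipschitz and $b,g$ are bounded, uniformly in $\tau$.

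Given a protocol with Brownian path $\tilde W$, we \emph{tilt} it by solving $\mathrm dW_t=b(t,W_t)\dd t+\mathrm d\tilde W_t$. Then $W\sim\nu_\tau$, and $W$ and $\tilde W$ generate the same filtration. In that filtration,
\[ f(t,W_t)=\E[W_1\mid W_u,\,u\le t]=\tau e^{-1/2}+\int_0^tg(u,W_u)\dd\tilde W_u . \]
From any state $(t,W_t)$, the solution map is a bijection that carries Wiener measure to the measure with density $h(1,W_1)/h(t,W_t)$. Hence tilting raises the level by at most $4|\tau|$.

We \emph{cut} a block of length $\ell$ at $K\in[1,\infty]$ by stopping it when the increment of $\tilde W$ first reaches $\pm K\sqrt\ell$, and discarding its remaining steps. A cut occurs with probability at most $2e^{-K^2/2}$.

\begin{lem}\label{lem:block}
There is an absolute constant $C_0\ge1$ with the following property. From any history, continue $\tilde W$ by a block of length $\ell$ made from a design with residual at most $\rho$, cut at $K$. Let $\Delta$ be the increment of $f(t,W_t)$ over this block. Conditionally on the initial history,
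\[ \E\Delta=0,\qquad \E\Delta^2\le C_0\ell,\qquad |\Delta|\le C_0K\sqrt\ell,\qquad \E(\Pi_W\Delta)^2\le C_0\ell\,(\rho+\ell+e^{-K^2/2}). \]
\end{lem}

\begin{proof}
The first three statements follow from the bounds on $b,f,g$. The variable $\Delta$ is known at the cut. Its martingale differences at readings are therefore the same in the cut and uncut blocks, and so is $\Pi_W\Delta$. Let $\zeta$ be the uncut increment of $\tilde W$, and $g_0$ the initial value of $g$. The It\^o isometry gives $\E(\Delta-g_0\zeta)^2\le C\ell^2+C\ell e^{-K^2/2}$. Also $\E(\Pi_W\zeta)^2\le\rho\ell$. Since $\Pi_W$ is a contraction, the last bound follows.
\end{proof}

The second construction is a form of randomized response \citep{warner1965}, in which the response is released in advance.

\begin{lem}\label{lem:advance}
In a protocol, let $M=\Pi_WM$ satisfy $|M|\le\delta\le1/16$. Draw a sign $\xi$ with mean $M/\sqrt\delta$ given the full history, and insert it as the first reading. Then:
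\begin{enumerate}
\item[(i)] $\xi$ is fair, and the conditional laws of the old readings are unchanged, so old reading sums remain reading sums with the same terms;
\item[(ii)] the level increases by at most $4\sqrt\delta$;
\item[(iii)] $\theta=\sqrt\delta\,\xi-M$ satisfies $|\theta|\le2\sqrt\delta$ and has mean zero given the full old history.
\end{enumerate}
\end{lem}

\begin{proof}
Since $\E M=0$, the sign is fair. Given $\xi$, the old history has density $1+\xi M/\sqrt\delta$ relative to its original law. The density process $1+\xi\E[M\mid\fH_j]/\sqrt\delta$ does not move at readings, which proves (i). Conditional laws given $(\xi,\fH_j)$ differ from the old ones by a ratio of two numbers in $[1-\sqrt\delta,1+\sqrt\delta]$, which proves (ii). Part (iii) is immediate.
\end{proof}

If a later increment is tilted to have mean $\theta$, then $M$ is replaced in the forecast of the endpoint by the reading sum $M+\theta=\sqrt\delta\,\xi$. By (iii), this tilt is invisible to an observer who sees only the treatment.

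\subsection{Proof of Proposition~\ref{prop:size}}

We show that there is an absolute $\rho_0>0$ for which the following holds. If $\cD$ has level at most $\eps'$, residual at most $\rho\le\rho_0$ and size $k$, then another design has
\begin{equation}\label{eq:halve}
\text{level}\le\eps'+C\rho^{1/8},\qquad \text{residual}\le\rho/2,\qquad \text{size}\le k\rho^{-3}.
\end{equation}
This suffices. Start from Proposition~\ref{prop:approx} at level $\eps/2$ with a small enough $\rho$, and iterate. The increases in level form a geometric series with sum at most $\eps/2$. After $i$ iterations the residual is at most $2^{-i}\rho$, and the logarithm of the size is at most a constant, depending on $\eps$, times $1+i^2$.

To prove \eqref{eq:halve}, let $n=\lceil\rho^{-2}\rceil$. Run $\cD_n$ on $[0,1]$, and write $W_1=S+M^*$ with $M^*=\Pi_WW_1$. A martingale transform with predictable multipliers in $[0,1]$ has operator norm at most $C$ on $L^4$ \citep{burkholder1966}. So $\Pi_WW_1$ has fourth moment at most $C$ in $\cD$. As $M^*$ is a normalized sum of $n$ independent copies of this variable,
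\[ \E (M^*)^4\le3\rho^2+C/n\le C\rho^2 . \]
The conditional mean of $M^*$ does not move at readings. It moves continuously in time during a dose, because the law of the dose is equivalent to Wiener measure. Stop it when its absolute value reaches $\delta=\rho^{1/4}$, and call the final value $M$. Then $M=\Pi_WM$ and $|M|\le\delta$. The stopping event $E$ has probability at most $\rho/\delta^2$, so
\[ \E(M^*-M)^2=\E[(M^*)^2-M^2]\le\E[(M^*)^2\mathbf 1_E]\le C\rho^{5/4}. \]

Apply Lemma~\ref{lem:advance} to $M$. Then append a copy of $\cD_n$, tilted by $\tau=\theta\sqrt{e/s}$ and scaled to length $s=1/(16C_0)$. For small $\rho$ we have $|\tau|\le C\rho^{1/8}\le1/2$. The appended increment $\zeta$ has conditional mean $\theta$. Since $\tau$ has mean zero given the path on $[0,1]$, and $\nu_\tau$ is affine in $\tau$, the whole path is Brownian. The level is at most $\eps'+4\sqrt\delta+4\sup|\tau|$, and the size is at most $2nk+1$. Finally,
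\[ W_{1+s}=(S+\sqrt\delta\,\xi)+(M^*-M)+(\zeta-\theta). \]
The first term is a reading sum. The other two have martingale differences at disjoint sets of steps. By Lemma~\ref{lem:block} with $K=\infty$,
\[ \E(\Pi_WW_{1+s})^2\le C\rho^{5/4}+C_0s(\rho+1/n)\le C\rho^{5/4}+\rho/8 . \]
Rescaling to $[0,1]$ gives \eqref{eq:halve} for small $\rho_0$. \qed

\subsection{Proof of Proposition~\ref{prop:exact}}

We first construct one stage.

\begin{lem}\label{lem:stage}
Put $C_*=C_0+1$. For $\eps>0$, $0<\delta\le1/100$ and $|\tau|\le1/2$, there is a protocol with almost surely finitely many steps, and a function $\theta$ of its history, such that:
\begin{enumerate}
\item[(i)] $W\sim\nu_\tau$, $\E[\theta\mid W]=0$ and $|\theta|\le6\sqrt\delta$;
\item[(ii)] the level is at most $\eps+4|\tau|+6\sqrt\delta$;
\item[(iii)] $S=W_1-\tau e^{-1/2}+\theta$ is a reading sum with $[S]\le C_*$;
\item[(iv)] with probability at least $1-C\delta$, there are at most $\exp\{C'_\eps\log^2(1/\delta)\}$ steps, where $C'_\eps$ depends only on $\eps$.
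\end{enumerate}
\end{lem}

\begin{proof}
(1) \emph{Attempts.} For $i\ge0$ let $\delta_i=4^{-i}\delta$. Fix a design from Proposition~\ref{prop:size} with level at most $\eps$ and residual at most $\delta_i^3$. Let $k_i$ be its size, and put $n_i=\lceil(2C_0k_i/\delta_i)^4\rceil$. These choices do not depend on $\tau$, so the construction below is measurable in $\tau$.

We generate $\tilde W$ in attempts $i=0,1,\dots$ and tilt it by $\tau$. If attempt $i$ starts at time $t<1$, it runs up to $n_i$ blocks of the $i$th design, each of length $\ell=(1-t)/n_i$ and cut at $K=n_i^{1/4}$. For each block let $\Delta$ be as in Lemma~\ref{lem:block}, and put $Q=[\Pi_Z\Delta]$. Then
\[ \sum_j|d_j\Delta|\le2k_iC_0n_i^{-1/4}\le\delta_i . \]
Hence $|\Pi_W\Delta|\le\delta_i$ and $Q\le\delta_i^2$. Also, the conditional mean of $Q$ is at most $C_0\ell$. The attempt is ended after the first block for which
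\begin{equation}\label{eq:fail}
\text{a cut occurs,}\qquad\text{or}\quad\Bigl|\sum\Pi_W\Delta\Bigr|>\delta_i,\qquad\text{or}\quad\sum(Q-C_0\ell)>\sqrt{\delta_i},
\end{equation}
where the sums run over the blocks of this attempt so far. If time $1$ has not been reached, attempt $i+1$ begins.

Given the history at the start of the attempt, each event in \eqref{eq:fail} has probability at most $C\delta_i$. For the first, use the bound $2n_ie^{-\sqrt{n_i}/2}$. For the second, Lemma~\ref{lem:block} bounds the variance of the martingale by $C\delta_i^3$, and Doob's inequality applies. For the third, the martingale formed by centering each $Q$ has variance at most $C_0\delta_i^2$, and Doob's inequality applies again. If none of these events occurs, time $1$ is reached. Thus there are finitely many attempts almost surely, and only one with probability at least $1-C\delta$.

Given the preceding history, each block is a stopped Brownian path. So from any block boundary the remainder of $\tilde W$ is Brownian. Within a block, the density of the path up to the cut is a conditional expectation of the uncut density. The protocol for $\tilde W$ therefore has level at most $\eps$. Consequently $W\sim\nu_\tau$, with level at most $\eps+4|\tau|$.

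(2) \emph{Correction.} Let $M_i$ and $S_i$ be the sums of $\Pi_W\Delta$ and $\Pi_Z\Delta$ over attempt $i$. By \eqref{eq:fail}, $|M_i|\le2\delta_i$. At the start of each attempt that takes place, insert a reading $\xi_i$ as in Lemma~\ref{lem:advance}, using $M_i$ and the bound $2\delta_i$. Draw these signs independently given the old history.

The earlier signs are randomized functions of completed attempts, so they do not affect the conditional law of later steps. Lemma~\ref{lem:advance} thus applies conditionally at the start of each attempt, and only the current sign affects the level. Put
\[ \theta=\sum_i\bigl(\sqrt{2\delta_i}\,\xi_i-M_i\bigr), \]
summing over the attempts that take place. Since $4\sqrt2<6$, we obtain (i) and (ii). Attempt $0$ has at most $n_0k_0+1$ steps, which gives (iv). Next,
\[ W_1-\tau e^{-1/2}+\theta=\sum_i\bigl(\sqrt{2\delta_i}\,\xi_i+S_i\bigr) \]
is a sum of martingale differences at readings. All blocks of an attempt except the last have full length and meet none of the conditions in \eqref{eq:fail}. Thus the squares of the terms from attempt $i$ add up to at most $C_0$ times its duration, plus $\sqrt{\delta_i}+\delta_i^2+2\delta_i$. The total is at most $C_0+1$. In particular the martingale is bounded in $L^2$, and (iii) follows.
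\end{proof}

Fix a small $\delta_*>0$. For stage $r$, use Lemma~\ref{lem:stage} with parameters $\eps/2$, $\delta_*/r^2$ and $\tau_r$, scaled to length $2^{-r}$. Here $\tau_1=0$ and $\tau_{r+1}=\sqrt{2e}\,\theta_r$, where $\theta_r$ is the unscaled variable $\theta$ of stage $r$. Then $|\tau_r|\le14\sqrt{\delta_*}\le1/2$. The Borel--Cantelli lemma and Lemma~\ref{lem:stage}(iv) give part (ii) of the proposition.

Given the history before stage $r$ and the path of stage $r$, the variable $\tau_{r+1}$ has mean zero. Under this conditioning the next path is therefore Brownian. It follows by induction that $W$ is Brownian. Likewise, given the full history through stage $r$, the next path has law $\nu_{\tau_{r+1}}$ and all later paths are Brownian and independent of it. The level is thus at most
\[ \eps/2+6\sqrt{\delta_*}+(4+2)\cdot14\sqrt{\delta_*}=\eps/2+90\sqrt{\delta_*}, \]
which is at most $\eps$ for small $\delta_*$.

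Let $S^{(r)}$ be the unscaled reading sum of stage $r$. The tilts were chosen so that the sum telescopes:
\[ \sum_{r\le R}2^{-r/2}S^{(r)}=W_{1-2^{-R}}+2^{-R/2}\theta_R . \]
Let $R\to\infty$ in $L^2$. Then $W_1$ is a reading sum, and $[W_1]\le\sum_r2^{-r}C_*=C_*$. \qed

\subsection{Proof of Proposition~\ref{prop:outcome}}

(1) \emph{The law $\mu$.} Write $\sinc x=(\sin x)/x$. Let $p$ be the convolution of the probability densities proportional to $\sinc^4(x/4)$ and $(1+x^2)^{-2}$. It is symmetric, it is bounded above and below by positive multiples of $(1+|x|)^{-4}$, and its characteristic function $\hat p$ is supported in $[-1,1]$.

We claim that for some $c>0$, whenever $\sum_jh_j^2\le c$, the function $\hat p(z)/\prod_j\sinc(h_jz)$, extended by zero outside $[-1,1]$, is the characteristic function of a density. For small $c$, the function
\[ \psi(z)=\prod_j\sinc(h_jz)^{-1}-1 \]
is analytic and bounded by $Cc$ on the complex disc $|z|\le3$. Fix a smooth even cutoff $\chi$ that equals one on $[-1,1]$ and is supported in $[-2,2]$. By Cauchy's estimates, $\chi\psi$ has $C^4$ norm at most $Cc$. It is therefore the Fourier transform of a real function $r$ with $|r(x)|\le Cc(1+|x|)^{-4}$. Thus $|p*r|\le Cc\,p$. For small $c$, the function $p+p*r$ is nonnegative and has the required transform. Its integral is one, since $\psi(0)=0$.

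Choose $R\ge1$ with $4C_*/R^2\le c$, and let $\mu$ have density $p(x/R)/R$. By scaling, the claim holds for $\hat\mu$ whenever $\sum_jh_j^2\le4C_*$. Taking $c$ small, we may also assume that the products are at least $1/2$ on the support of $\hat\mu$.

(2) \emph{One reading.} We use the classical fact that rotating an interval preserves the uniform law. Given $\fH_{j-1}$, a nonzero term $d_jS$ takes two values $a_j>0$ and $-b_j<0$, with probabilities $b_j/(a_j+b_j)$ and $a_j/(a_j+b_j)$. Put $h_j=(a_j+b_j)/2$. Both probabilities lie in $[1/4,3/4]$, so $h_j\le2|d_jS|$ and $\sum_jh_j^2\le4C_*$.

Using fresh randomness, draw $u_j$ uniformly from $(-h_j,h_j-a_j)$ if $d_jS=a_j$, and from $(h_j-a_j,h_j)$ otherwise. Given $\fH_{j-1}$, both $u_j$ and $u_j+d_jS$ are uniform on $(-h_j,h_j)$. At all other steps put $h_j=u_j=0$. Let $\fH'_j=\fH_j\vee\sigma(u_1,\dots,u_j)$. The conditional law of step $j$ is the same given $\fH'_{j-1}$ as given $\fH_{j-1}$.

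(3) \emph{The outcome.} The series $\sum_ju_j$ is an $L^2$-bounded martingale and converges. Let $\phi_j(z)=\prod_{i\le j}\sinc(h_iz)$. Given $\fH'_\infty$, draw $V$ with characteristic function $\hat\mu/\phi_\infty$, and set $U=V+\sum_ju_j$. For $z$ in the support of $\hat\mu$, the process $\exp(\mathrm iz\sum_{i\le j}u_i)/\phi_j(z)$ is a bounded martingale. Hence
\[ \E[e^{\mathrm izU}\mid\fH'_j]=\hat\mu(z)\,\frac{\exp(\mathrm iz\sum_{i\le j}u_i)}{\phi_j(z)} . \]
For all other $z$ the left side is zero. Taking $j=0$ shows that $U\sim\mu$.

The right side does not change at a dose. So $U$ is independent of a dose $j$ given $\fH'_{j-1}$. That dose is also independent of $u_1,\dots,u_{j-1}$ given $\fH_{j-1}$. Together these show that $U$ is exchangeable. Replacing $u_j$ by $u_j+d_jS$ proves the same statements for $U+S$.

Finally, the conditional density $q$ of $U$ given $\fH_\infty$ has Fourier transform supported in $[-1,1]$. Bernstein's inequality for such functions, $\|q'\|_1\le\|q\|_1$, gives the last assertion. \qed

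\subsection{Proof of Proposition~\ref{prop:embed}}

If step $j$ is a dose and $T_{j-1}\le t<T_j$, the observed information at time $t$ consists of $\fH_{j-1}$ and the path up to $t$. By Bayes' formula, the density of the future increments is the density given $\fH_{j-1}$, divided by its Wiener conditional expectation given that path. Both lie in $[e^{-\eps/2},e^{\eps/2}]$. This proves SO($\eps$), and the bounds pass to the augmented filtration by reverse martingale convergence.

Given $\fH_{j-1}$, the dose has a density bounded above and below with respect to stopped Wiener measure. Martingale representation and Girsanov's theorem give a nonanticipating drift $a$ such that $W-\int a\dd t$ is a stopped Brownian motion during the dose. The relative entropy equals half the expected energy \citep{follmer1985}, so
\[ \E\Bigl[\int_{T_{j-1}}^{T_j}a_t^2\dd t\Bigm|\fH_{j-1}\Bigr]\le\eps,\qquad
\E\Bigl[\int_{T_{j-1}}^{T_j}|a_t|\dd t\Bigm|\fH_{j-1}\Bigr]\le\sqrt{\eps\ell_j}. \]
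A series of nonnegative adapted variables converges almost surely wherever the series of their conditional means does. Therefore $\int_0^1|a_t|\dd t<\infty$ almost surely, and $B=W-\int_0^{\cdot}a_t\dd t$ is continuous on $[0,1]$.

By exchangeability, the law of each dose is unchanged if we also condition on $\Yo$. The same drift thus works in $\FG$. Hence $B_{t\wedge T_j}$ is a $\FG$-martingale with quadratic variation $t\wedge T_j$. Letting $j\to\infty$ in $L^2$ shows that $B$ is a $\FG$-Brownian motion. It is $\FF$-adapted, so it is also an $\FF$-Brownian motion. Thus $M^W=B$, and Assumptions~\ref{as:setting} and~\ref{as:nid} hold. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

For a DGP in $\mathcal M_\eps$, choose $t\in(0,1)$ before the first positive visit time. On $[0,t]$, the filtration is generated by $Z_0$ and $W$. The weight $\Lambda$ for this interval is the reciprocal of the conditional density of the path given $Z_0$. That density is positive by SO($\eps$), so $\E\Lambda=1$. Theorem~\ref{thm:positive}(ii), proved below, gives point identification.

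For the lower bound, take a design $\cD$ with level at most $\eps/2$ and residual at most $\rho$. Apply \eqref{eq:clock} to $\cD_n$. Before the change of clock, the conditional mean of the endpoint is always within $e^{\eps}n^{-1/2}$ of the current position. So $|d_jD|\le2e^{\eps}n^{-1/2}$ at every reading. By the law of large numbers, $[\Pi_ZD]$ converges in probability to a constant that is at most $1/3$.

Let $S$ be the sum of the reading differences of $D$, stopped once their squares add up to more than $1/2$. For large $n$ we have $[S]\le1\le C_*$, and $S=\Pi_ZD$ with probability tending to one. Also $\E(D-\Pi_ZD)^2\le\rho/3$. Hence
\[ \eta=\E\min(1,|D-S|) \]
can be made arbitrarily small, by choosing $\rho$ and then $n$.

Take $U$ from Proposition~\ref{prop:outcome}. Consider the DGP with $\gamma=0$ and $\Yo=U+S$, and the DGP with $\gamma=1$ and $\Yo=U$. By Proposition~\ref{prop:embed}, both belong to $\mathcal M_\eps$. They have the same law of $(W,Z)$. Given the history, their outcomes differ by the shift $D-S$. The last assertion of Proposition~\ref{prop:outcome} bounds the total variation distance between the observed laws by $\eta$, and so by $N\eta$ for $N$ subjects. By Le Cam's two-point argument, one of the two error probabilities is at least $(1-N\eta)/2$. Let $\eta\to0$. \qed

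\subsection{Proof of Theorem~\ref{thm:positive}}

Write $B=M^W$, $g(u)=1-u$ and $V(t)=\int_0^tg(u)^2\dd u$. For each $\gamma\in\Gamma$, the process $B$ is a $\FG^\gamma$-Brownian motion by L\'evy's characterization.

\medskip\noindent Proof of (i):

Suppose that $\Gamma$ has a finite accumulation point. For bounded $\FF$-predictable $H$, real $z\neq0$ and $\gamma\in\Gamma$,
\[ \E\Bigl[e^{\mathrm iz(Y-\gamma D)}\int_0^1H\dd B\Bigr]=0 . \]
By SO($\eps$), $D$ has Gaussian tails. So the left side is an entire function of $\gamma$, and it vanishes identically. Take $\gamma=\mathrm i\alpha/z$ with $\alpha>0$, and let $z\to0$. We find that $e^{\alpha D}$ is orthogonal to all these stochastic integrals. Thus the martingale $N_t=\E[e^{\alpha D}\mid\fF_t]$ satisfies $[N,B]=0$. Put
\[ E_t=\exp\Bigl\{\alpha\int_0^tg\dd W+\frac{\alpha^2}2\bigl(V(1)-V(t)\bigr)\Bigr\}. \]
By SO($\eps$) and right-continuity, almost surely $E_t/N_t\in[e^{-\eps},e^{\eps}]$ for all $t<1$.

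The process $\int_0^{\cdot}g\dd A^W$ has finite variation. By Fubini's theorem, there is a deterministic $s\in(0,1/2)$ at which it is almost surely differentiable. Therefore
\[ K=\sup_{s<t\le1/2}\frac{|\int_s^tg\dd A^W|}{V(t)-V(s)}<\infty\quad\text{almost surely}. \]
For $t\in[s,1/2]$, define $L_t=-2\alpha\int_s^tg\dd A^W-\alpha^2(V(t)-V(s))$ and
\[ X_t=\Bigl(\frac{E_t}{N_t}\Bigr)^2e^{L_t}
=E_s^2\,N_t^{-2}\exp\Bigl\{2\alpha\int_s^tg\dd B-2\alpha^2\bigl(V(t)-V(s)\bigr)\Bigr\}. \]
The process $N^{-2}$ is locally bounded, and it is a local submartingale by convexity. The last factor is a positive continuous local martingale whose covariation with $N^{-2}$ is zero. Hence $X$ is a local submartingale. It is bounded up to $\sigma=\inf\{t\ge s:L_t\ge1\}\wedge\frac12$, so
\[ e^{-2\eps}\le\E X_s\le\E X_\sigma\le e^{2\eps}\,\E e^{L_\sigma}. \]
On the event $\{\alpha>4K\}$, we have $\sigma=1/2$ and $L_\sigma\le-\alpha^2(V(1/2)-V(s))/2$. Since $L_\sigma\le1$ always, dominated convergence gives $\E e^{L_\sigma}\to0$ as $\alpha\to\infty$. This is a contradiction.

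\medskip\noindent Proof of (ii):

For $\alpha\ge0$, define
\[ \mathrm d\mathbb Q_\alpha=\Lambda\exp\{\alpha(W_t-W_s)-\alpha^2(t-s)/2\}\dd\Prob . \]
Let $\gamma\in\Gamma$. The stochastic exponential ending in $\Lambda$ is a nonnegative $\FG^\gamma$-local martingale with terminal mean one, and hence a martingale. Apply Girsanov's theorem twice. The measure $\mathbb Q_\alpha$ is a probability that agrees with $\Prob$ on $\fG^\gamma_s$, and under it $W-W_s$ is a Brownian motion with drift $\alpha$ on $[s,t]$. In particular, the law of $Y-\gamma D$ does not depend on $\alpha$. If $\Gamma$ contained two points, subtraction would show that the laws of $D$ under $(\mathbb Q_\alpha)_{\alpha\ge0}$ are tight.

Now write
\[ D=\int_0^sg\dd W+\int_s^tg\dd W+\int_t^1g\dd W . \]
The law of the first term does not depend on $\alpha$. The density of $\mathbb Q_\alpha$ is $\fF_t$-measurable, so conditional laws given $\fF_t$ are unchanged. By SO($\eps$), the law of the third term is therefore at most $e^{\eps}$ times a fixed Gaussian law. The second term tends to infinity in $\mathbb Q_\alpha$-probability as $\alpha\to\infty$. This contradicts tightness. \qed

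\end{document}
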